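\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Bc}{{\mathcal B}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Dc}{{\mathcal D}}
\newcommand{\Ec}{{\mathcal E}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Ic}{{\mathcal I}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Kc}{{\mathcal K}}
\newcommand{\Oc}{{\mathcal O}}
\newcommand{\Qc}{{\mathcal Q}}
\newcommand{\Rc}{{\mathcal R}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\Wc}{{\mathcal W}}
\newcommand{\Yc}{{\mathcal Y}}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\rsf}{{\mathsf r}}
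\newcommand{\pv}{{\mathbf p}}
\newcommand{\uv}{{\mathbf u}}
\newcommand{\Rv}{{\mathbf R}}
\newcommand{\lv}{{\bm\lambda}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Rlin}{\Rc_{\rm lin}}

\begin{document}

\title{Relay-Symmetric Multicast Messages in Combination Networks: The Load Region within a Factor $O(\log \rsf)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server reaches its users through $\Hsf$ relays, each user is connected to at most $\rsf$ relays, and every group of users may request its own multicast message. The load of a relay is the largest load on its links, and messages are arbitrarily long. For every set of messages whose sizes are invariant under relabeling of the relays, the whole region of achievable relay loads is determined within a factor $O(\log 2\rsf)$, independent of $\Hsf$ and of the number of messages. The cost of a message is governed by a {\it threshold}: the density at which a random set of relays contains all the relays of some user who wants it. For combination networks with end-user caches, the same code attains the cut-set region within an absolute constant, for all parameters and for unequal relay capacities, with an uncoded placement that ignores the network.
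\end{abstract}

\section{Introduction}
\label{sec:intro}
Coded caching converts individual requests into common ones. During {\it placement}, users fill their memories before their demands are known. During {\it delivery}, the server forms combinations of the requested files, each useful to a whole group of users. Maddah-Ali and Niesen (MAN) showed that this is order optimal on a shared link~\cite{man,dec}, where the cost of a multicast message is just its length. In a relay network the cost also depends on where the members of the group are attached.

\paragraph*{\textbf{Combination networks}}
In a combination network the server feeds $\Hsf$ relays, and each user listens to its own subset of $\rsf$ relays~\cite{ji}. A message is cheap when its users have a relay in common, but in a large network most groups have none. The starting point of this paper is the scheme of Wan, Tuninetti, Ji and Piantanida~\cite{source}. It discards the messages of all such groups and repairs the loss with an MDS code and an asymmetric placement. We ask what those messages would really cost, and more generally what it costs to serve arbitrary groups.

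\paragraph*{\textbf{Past work for combination networks with caches}}
The schemes in~\cite{ji,wanbounds,wandelivery} carry the MAN messages by MDS coding, interference elimination or multi-step delivery. Those in~\cite{zy,wanasym,source} change the placement so that each message needs a single relay. Whether any of the schemes then known is within a constant factor of an outer bound was left open in~\cite{source}. Naderializadeh, Maddah-Ali and Avestimehr~\cite{sep} proved that, among schemes with uncoded placement followed by multicast messages, the decentralized MAN scheme is within a factor $24$ of optimal on any memoryless network. Their answer is expressed through the multicast capacity region of the network, which they do not determine.

\paragraph*{\textbf{Past work for general message sets}}
Capacity regions of networks of this type are known for three users~\cite{gt}, for certain sets of a few messages~\cite{bpd,sv}, and for the network with one relay per subset of users when rates and capacities depend only on cardinalities~\cite{tian,slc}. Closest to our problem is symmetrical multilevel diversity coding~\cite{ryh,yz}. There the $j$-th message must be decodable from {\it every} $j$ relays, the region is known exactly, and coding the messages separately is optimal. For general groups, separate coding can lose a power of $\Hsf$ (Section~\ref{sub:examples}).

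\paragraph*{\textbf{Contributions}}
We allow a message for every group of users, with users connected to at most $\rsf$ relays. We assume that relabeling the relays does not change the message sizes. This holds for the MAN messages and for those of~\cite{source}, whose placement is asymmetric in the users but symmetric in the relays.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the region of achievable load vectors of every such instance within a factor $O(\log 2\rsf)$. Its content is simplest for equal loads. Suppose that about $x$ random relays are needed to include all the relays of some member of a group. Then, within this factor, each bit for that group costs $1/x$ on every link, and the costs add.
\item Theorem~\ref{thm:cache} treats combination networks with end-user caches and arbitrary relay capacities. It shows that the cut-set region is tight within an absolute constant, even against coded and topology-aware placements.
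\end{itemize}
Both results concern arbitrarily long messages, and both let a relay forward everything it receives.

The outer bound joins the successive conditioning of~\cite{ryh,yz} with the random sampling of Katz and Trevisan~\cite{kt}. The code treats each set of relays as a virtual user with a cache, and runs a coded delivery on every other relay. For two nodes, the idea of letting one act as a cache and the other as the delivery appears in the private information retrieval scheme of Gholami et al.~\cite{gholami}. The Kahn--Kalai conjecture, proved by Park and Pham~\cite{pp}, matches the code to the bound. A stopping argument then handles unequal loads.

\paragraph*{\textbf{Paper Organization}}
Section~\ref{sec:model} sets up the problem and the probabilistic tools. Section~\ref{sec:main} contains the theorems, their proofs and examples. Section~\ref{sec:conclusion} lists what remains open.

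\section{System Model and Related Results}
\label{sec:model}

\subsection{Notation}
Sets and collections of sets are calligraphic, vectors are bold, and system parameters are sans-serif. We write $[n]=\{1,\ldots,n\}$, and $\one$ for the all-one vector. Logarithms are in base $2$.

For a nonnegative vector $\pv$ indexed by relays, the random set $\Ac(\pv)$ contains each relay $h$ independently with probability $\min\{1,p_h\}$. A set of relays {\it serves} a collection $\Dc$ of relay sets if it contains a member of $\Dc$. Let
\begin{align}
P_\Dc(\pv):=\Pr[\Ac(\pv)\text{ serves }\Dc].
\end{align}
If $\Dc$ is a nonempty collection of nonempty sets and $\lv$ has positive entries, the {\it threshold} of $\Dc$ in direction $\lv$ is
\begin{align}
s_\Dc(\lv):=\min\{s>0: P_\Dc(s\lv)\geq 1/2\}.
\end{align}
A collection $\Gc$ is a {\it cover} of $\Dc$ if every member of $\Dc$ contains a member of $\Gc$. We shall use the elementary bound
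\begin{align}
\binom{n}{j}^{-1}\leq \Big(\frac jn\Big)^j\leq j!\Big(\frac en\Big)^j,\quad 0\leq j\leq n.
\label{eq:binom}
\end{align}

\subsection{System Model}
A {\it user} is identified with the set $\Tc\subseteq[\Hsf]$ of its relays, where $1\leq|\Tc|\leq\rsf\leq\Hsf$. A {\it group} is a nonempty collection of users. An {\it instance} assigns a size $w_\Dc\geq0$ to each group $\Dc$. It is {\it symmetric} if $w_{\pi\Dc}=w_\Dc$ for all $\Dc$ and all permutations $\pi$ of $[\Hsf]$.

The server holds independent uniform messages $W_\Dc$ of $w_\Dc\Bsf$ bits. It sends relay $h$ a function $X_h$ of the messages, of at most $\Rsf_h\Bsf+o(\Bsf)$ bits, and the relay forwards $X_h$ to its users. Each $\Tc\in\Dc$ must recover $W_\Dc$ from $X_\Tc:=(X_h:h\in\Tc)$, with error probability tending to $0$ as $\Bsf\to\infty$. Thus $\Rsf_h$ is the largest load on a link incident to relay $h$, and processing at the relay could not lower it.

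Let $\Rc^\star$ be the closure of the set of achievable vectors $\Rv=(\Rsf_1,\ldots,\Rsf_\Hsf)$, and let $\Rlin$ be the corresponding region for zero-error linear codes. The optimal max-link load is $\Rsf^\star:=\min_{\Rv\in\Rc^\star}\max_h\Rsf_h$.

Messages can be split into parts that are coded separately, in which case the loads add. Hence $\Rlin$ is closed, convex and upward closed. By the separating hyperplane theorem, $\Rv\in\Rlin$ provided that
\begin{align}
\inf_{\Rv'\in\Rlin}\lv\cdot\Rv'\leq\lv\cdot\Rv\quad\text{for all }\lv>0.
\label{eq:separation}
\end{align}
Positive $\lv$ suffice, because a strictly separating $\lv\geq0$ still separates after a small increase of its entries.

\subsection{Sampling Results}
The union of $n$ independent copies of $\Ac(\pv)$ can be coupled to lie in $\Ac(n\pv)$, so
\begin{align}
1-P_\Dc(n\pv)\leq(1-P_\Dc(\pv))^n.
\label{eq:boost}
\end{align}
We rely on two published theorems.

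{\it The BK inequality~\cite{bk}.} The probability that $\Ac(\pv)$ contains two disjoint members of $\Dc$ is at most $P_\Dc(\pv)^2$.

{\it The Park--Pham theorem~\cite{pp}.} There is an absolute constant $c_0$ such that the following holds with
\begin{align}
\Lsf:=c_0\log 2\rsf .
\end{align}
Let $\Dc$ be a nonempty collection of nonempty sets of size at most $\rsf$, on any finite ground set. If $P_\Dc(\Lsf\delta\one)\leq1/2$, then $\Dc$ has a cover $\Gc$ with $\sum_{\Tc\in\Gc}\delta^{|\Tc|}\leq1/2$.

Such a cover does not contain $\emptyset$, and we may keep only those of its sets that lie in a member of $\Dc$. Parts (b) and (c) of the next lemma are known in essence (see~\cite{ps} and~\cite{pv}); we prove the forms we need.

\begin{lem}
\label{lem:sampling}
Let $\Dc$ be a group.

(a) If $P_\Dc(\pv)\leq1/2$, then $P_\Dc(\theta\pv)\leq2\theta$ for all $\theta>0$. In particular, $P_\Dc(s\lv)\leq 2s/s_\Dc(\lv)$.

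(b) Let $\Qc$ be a random subset of an $n$-set with a permutation-invariant law. Suppose $|\Qc|$ is distributed as a sum of $n$ independent Bernoulli variables whose parameters are at most $1/2$ and have average at most $b$. Then $\Qc$ can be coupled to lie in $\Ac(2b\one)$.

(c) If $\pv>0$ and $P_\Dc(\pv)\leq1/2$, then $\Dc$ has a cover $\Gc$, consisting of nonempty sets of size at most $\rsf$, with
\begin{align}
\sum_{\Tc\in\Gc}\ \prod_{h\in\Tc}\frac{p_h}{2\Lsf}\leq\frac12 .
\label{eq:cover}
\end{align}
\end{lem}
\begin{IEEEproof}
(a) We may assume $\theta<1/2$. Put $n=\lfloor1/\theta\rfloor\geq1/(2\theta)$. If $P_\Dc(\theta\pv)>2\theta\geq1/n$, then~\eqref{eq:boost} gives $P_\Dc(\pv)\geq1-1/e$, a contradiction. For the second claim take $\pv=s_\Dc(\lv)\lv$, where $P_\Dc$ equals $1/2$ by continuity.

(b) Write the parameters as $b_i=1-e^{-x_i}$, so that $x_i\leq2b_i$, and let $\bar x$ be the average of the $x_i$. Replace a pair $x_i<\bar x<x_j$ by $\bar x$ and $x_i+x_j-\bar x$. This preserves the probability that both variables are $0$. By convexity, it does not lower the probability that both are $1$. After at most $n$ such steps all parameters equal $1-e^{-\bar x}\leq2b$. So $|\Qc|$ is stochastically dominated by $|\Ac(2b\one)|$, and both sets are uniform given their sizes.

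(c) Put $q_h=p_h/(2\Lsf)$ and $\delta=\min_hq_h$. Replace relay $h$ by $n_h=\lceil q_h/\delta\rceil\leq2q_h/\delta$ clones. Let $\Dc'$ consist of all sets obtained from a member of $\Dc$ by choosing one clone of each element. A sample of density $\Lsf\delta$ contains a clone of $h$ with probability at most $\min\{1,p_h\}$, so $P_{\Dc'}(\Lsf\delta\one)\leq1/2$. Let $\Gc'$ be the cover given by the Park--Pham theorem. Choose one uniformly random clone of each relay, and keep the sets of $\Gc'$ made of chosen clones. They define a cover of $\Dc$. For this cover, the expected left side of~\eqref{eq:cover} is at most $\sum_{\Tc\in\Gc'}\delta^{|\Tc|}\leq1/2$, because $q_h/n_h\leq\delta$.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}
For a given instance, define
\begin{align}
\Gamma(\lv)&:=\sum_{\Dc}\frac{w_\Dc}{s_\Dc(\lv)},\\
\Oc&:=\{\Rv\geq0:\ \lv\cdot\Rv\geq\Gamma(\lv)\text{ for all }\lv>0\}.
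\end{align}

\begin{thm}
\label{thm:main}
There is an absolute constant $c$ such that, for all $\Hsf$ and $\rsf$ and every symmetric instance,
\begin{align}
(c\log2\rsf)\,\Oc\ \subseteq\ \Rlin\ \subseteq\ \Rc^\star\ \subseteq\ \tfrac12\,\Oc ,
\label{eq:region}
\end{align}
and
\begin{align}
\frac{\Gamma(\one)}{2\Hsf}\leq\Rsf^\star\leq(c\log2\rsf)\,\frac{\Gamma(\one)}{\Hsf}.
\label{eq:maxload}
\end{align}
The last inclusion in~\eqref{eq:region} also holds without symmetry.
\end{thm}
The proof occupies Sections~\ref{sub:outer}--\ref{sub:inner}.

\subsection{Outer Bound}
\label{sub:outer}
Fix $\lv>0$ and a code. List the messages as $W_1,W_2,\ldots$, with sizes $w_i$, so that their thresholds satisfy $s_1\leq s_2\leq\cdots$. Put
\begin{align*}
F_i(s):=\sum_{\Ac\subseteq[\Hsf]}\Pr[\Ac(s\lv)=\Ac]\,H(X_\Ac|W_1,\ldots,W_i).
\end{align*}
We claim that $F_i(s)/s$ is nonincreasing in $s$. For $\Ac'\subseteq\Ac$, the chain rule gives
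\begin{align*}
H(X_{\Ac'}|W_1,\ldots,W_i)\geq\!\sum_{h\in\Ac'}\!H(X_h|X_{\Ac\cap[h-1]},W_1,\ldots,W_i).
\end{align*}
For $\theta\leq1$, the set $\Ac(\theta s\lv)$ arises from $\Ac(s\lv)$ by keeping each element with probability at least $\theta$. Averaging gives $F_i(\theta s)\geq\theta F_i(s)$, which is the claim.

With probability $1/2$, the set $\Ac(s_i\lv)$ contains a user who decodes $W_i$. By Fano's inequality,
\begin{align*}
\frac{F_{i-1}(s_i)}{s_i}\geq\frac{w_i\Bsf}{2s_i}+\frac{F_i(s_i)}{s_i}-o(\Bsf).
\end{align*}
Moreover, $F_i(s_i)/s_i\geq F_i(s_{i+1})/s_{i+1}$ and $F_0(s_1)/s_1\leq\Bsf\,\lv\cdot\Rv+o(\Bsf)$. Chaining these inequalities yields $\lv\cdot\Rv\geq\Gamma(\lv)/2$. This proves the outer bounds in~\eqref{eq:region} and~\eqref{eq:maxload}.

\subsection{A Code with Virtual Caches}
The next lemma needs no symmetry. It only limits how much each set of relays is asked to decode.

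\begin{lem}
\label{lem:code}
Let messages $W_v$ have sizes $w_v$ with $\sum_vw_v\leq w$, and let each $\Gc_v$ be a collection of users. Suppose that $\epsilon_1,\ldots,\epsilon_\Hsf\geq0$ satisfy, for every user $\Tc$,
\begin{align}
\sum_{v:\,\Tc\in\Gc_v}w_v\leq w\,a_\Tc,\qquad a_\Tc:=|\Tc|!\prod_{h\in\Tc}\epsilon_h .
\label{eq:balance}
\end{align}
Then a zero-error linear code with loads $\Rsf_h=4w\epsilon_h$ lets every $\Tc\in\Gc_v$ decode $W_v$, for all $v$.
\end{lem}
\begin{IEEEproof}
We make each set of relays decode some packets it did not request. These act as its cache when one more relay is added.

\paragraph*{Virtual placement}
Put $p_\Tc=\min\{1,a_\Tc\}$. Consider the random collection $\Kc$ that contains each user $\Tc$ independently with probability $p_\Tc$. Split $W_v$ into packets $W_{v,\Kc}$, one for each value of $\Kc$, with sizes proportional to the probabilities of these values. Say that $\Tc$ is {\it entitled} to $W_{v,\Kc}$ if $\Tc\in\Kc\cup\Gc_v$.

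For each $j=2,\ldots,\rsf$, encode each packet with an $(\Hsf,j)$ MDS code. We call the $h$-th coded symbol the $(j,h)$-piece; its length is $1/j$ of the packet. The number of packets does not depend on $\Bsf$, so rounding their lengths costs $O(1)$ bits.

\paragraph*{Delivery}
Relay $h$ first receives, uncoded, all packets to which $\{h\}$ is entitled. Next, let $\Vc_h$ be the collection of users $\Tc$ with $h\notin\Tc$ and $|\Tc|<\rsf$. For $\Tc\in\Vc_h$ and $\Ic\subseteq\Vc_h\setminus\{\Tc\}$, let $V^h_{\Tc,\Ic}$ be the concatenation of the $(|\Tc|+1,h)$-pieces of all packets $W_{v,\Kc}$ such that $\Kc\cap\Vc_h=\Ic$ and $\Tc\cup\{h\}$ is entitled to $W_{v,\Kc}$. For each nonempty $\Jc\subseteq\Vc_h$, relay $h$ receives
\begin{align}
\bigoplus_{\Tc\in\Jc}V^h_{\Tc,\Jc\setminus\{\Tc\}},
\label{eq:xor}
\end{align}
with shorter terms padded by zeros. This is the decentralized delivery of~\cite{dec}, with unequal caches as in~\cite{hetero}, applied to the virtual users in $\Vc_h$.

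\paragraph*{Decoding}
We show by induction on $|\Sc|$ that $X_\Sc$ determines every packet to which the user $\Sc$ is entitled. For $|\Sc|=1$ these packets are sent uncoded. Let $|\Sc|=j\geq2$, and let $\Sc$ be entitled to $W_{v,\Kc}$. Take $h\in\Sc$ and $\Tc=\Sc\setminus\{h\}$.

If $\Tc\in\Kc$, then $X_\Tc$ already determines the packet. Otherwise consider~\eqref{eq:xor} for $\Jc=(\Kc\cap\Vc_h)\cup\{\Tc\}$. Every term other than that of $\Tc$ comes from packets whose label contains $\Tc$, and these are known from $X_\Tc$. Cancelling them reveals the $(j,h)$-piece of $W_{v,\Kc}$. The $j$ pieces obtained as $h$ ranges over $\Sc$ determine the packet.

\paragraph*{Performance}
By~\eqref{eq:balance}, the uncoded part has size at most $w(p_{\{h\}}+a_{\{h\}})\leq2w\epsilon_h$. Let $\nu$ be the law of $\Kc\cap\Vc_h$. For $\Sc=\Tc\cup\{h\}$, the event $\Sc\in\Kc$ is independent of $\Kc\cap\Vc_h$, since $\Sc\notin\Vc_h$. So the size of $V^h_{\Tc,\Jc\setminus\{\Tc\}}$ is at most
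\begin{align*}
\nu(\Jc\setminus\{\Tc\})\frac{w(p_\Sc+a_\Sc)}{|\Sc|}\leq2w\epsilon_h\,a_\Tc\,\nu(\Jc\setminus\{\Tc\}).
\end{align*}
If $p_\Tc=1$, then $\nu(\Jc\setminus\{\Tc\})=0$. Otherwise $a_\Tc=p_\Tc$, and $p_\Tc\nu(\Jc\setminus\{\Tc\})=(1-p_\Tc)\nu(\Jc)$. In both cases the term has size at most $2w\epsilon_h\nu(\Jc)$, and hence so does~\eqref{eq:xor}. The sum over $\Jc$ is at most $2w\epsilon_h$.
\end{IEEEproof}

We now relate this code to thresholds when the relays have at most two different weights.

\begin{lem}
\label{lem:two}
Partition the relays into at most two classes, and let $\uv>0$ be constant on each class. If an instance is invariant under permutations within the classes, then some $\Rv\in\Rlin$ is constant on each class and satisfies $\uv\cdot\Rv\leq16e\Lsf\,\Gamma(\uv)$.
\end{lem}
\begin{IEEEproof}
It suffices to treat the orbit of one group $\Dc$, with total size $w$. All groups in the orbit have the same threshold $s=s_\Dc(\uv)$. Let $\Gc$ be the cover from Lemma~\ref{lem:sampling}(c) with $\pv=s\uv$. Split the messages of the orbit into equal parts $W_\pi$, one for each class-preserving permutation $\pi$, with $W_\pi$ requested by $\pi\Dc$. It is enough that the members of $\pi\Gc$ decode $W_\pi$.

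Let the classes have sizes $n_1,n_2$, and write $n(h)$ for the size of the class of $h$. Let $\Tc$ have $j_1$ and $j_2$ elements in the two classes. By~\eqref{eq:cover}, $\Gc$ has at most $\prod_{h\in\Tc}2\Lsf/(su_h)$ sets with these intersection sizes. A uniformly random $\pi$ maps each of them to $\Tc$ with probability $1/\big(\binom{n_1}{j_1}\binom{n_2}{j_2}\big)$. By~\eqref{eq:binom} and $j_1!j_2!\leq|\Tc|!$, condition~\eqref{eq:balance} holds with
\begin{align*}
\epsilon_h=\frac{2e\Lsf}{s\,u_h\,n(h)}.
\end{align*}
By Lemma~\ref{lem:code}, each class contributes at most $8e\Lsf w/s$ to $\uv\cdot\Rv$.
\end{IEEEproof}
With one class and $\uv=\one$, this proves the upper bound in~\eqref{eq:maxload}.

\subsection{Inner Bound for Unequal Loads}
\label{sub:inner}
By~\eqref{eq:separation}, it remains to find, for each $\lv>0$, a vector $\Rv\in\Rlin$ with $\lv\cdot\Rv=O(\Lsf)\,\Gamma(\lv)$. Rounding the entries of $\lv$ up to powers of $2$ at most doubles $\Gamma$, so we assume they are powers of $2$. We may also restrict to one orbit of groups, with total size $1$. Below, $\Dc$ is uniform on this orbit, so that $\Gamma(\lv)=\E[1/s_\Dc(\lv)]$.

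Using one class for each value of $\lambda_h$ would lose a factor equal to the number of values. Instead, each message avoids the expensive relays for as long as it safely can, and is then delivered with two classes.

\paragraph*{Stopping rule}
For each integer $k$, define
\begin{align*}
\Bc_k&:=\{h:2^k\lambda_h<1\}, & m_k&:=\sum_{h\in\Bc_k}2^k\lambda_h,\\
\Dc^k&:=\{\Tc\cap\Bc_k:\Tc\in\Dc\}, & \rho_k&:=\frac{m_k}{8|\Bc_k|},
\end{align*}
with $\rho_k=0$ if $\Bc_k=\emptyset$. The collection $\Dc^k$ may contain $\emptyset$. Let
\begin{align*}
\kappa:=\min\{k:P_{\Dc^k}(\rho_k\one)>1/2\}.
\end{align*}
This is well defined: $\Dc^k=\{\emptyset\}$ for large $k$, while $\Dc^k=\Dc$ and $\rho_k\to0$ as $k\to-\infty$.

A permutation of $\Bc_k$ leaves $P_{\Dc^j}(\rho_j\one)$ unchanged for all $j\leq k$. Hence the event $\{\kappa\geq k\}$ is invariant under permutations of $\Bc_{k-1}$. The event $\{\kappa=k\}$ is invariant under permutations of $\Bc_k$, and also under those of $\Yc:=\Bc_{k-1}\setminus\Bc_k$, which do not change $\Dc^k$.

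\paragraph*{Comparison with the outer bound}
We show that
\begin{align}
\E[2^{-\kappa}]\leq24\,\Gamma(\lv).
\label{eq:kappa}
\end{align}
Fix $\Dc$ with $\kappa=k$. Let $\phi(j)$ be the probability that a uniform $j$-subset of $\Bc_k$ serves $\Dc^k$; it is nondecreasing in $j$. By Markov's inequality, a sample of $\Bc_k$ with density $\rho_k$ has more than $m_k/2$ elements with probability at most $1/4$. Therefore $\phi(\lfloor m_k/2\rfloor)\geq1/4$.

The set $\Ac(2^k\lv)$ contains every relay outside $\Bc_k$. The number $Z$ of its elements in $\Bc_k$ has mean $m_k$ and variance at most $m_k$. We have $\Pr[Z\geq\lfloor m_k/2\rfloor]\geq1/3$: this is trivial for $m_k<2$, and otherwise Cantelli's inequality bounds the complementary probability by $1/(1+m_k/4)\leq2/3$. Averaging over the permutations $\sigma$ of $\Bc_k$ gives
\begin{align*}
\E_\sigma\big[P_{\sigma\Dc}(2^k\lv)\big]=\E[\phi(Z)]\geq1/12.
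\end{align*}
By Lemma~\ref{lem:sampling}(a), $\E_\sigma[1/s_{\sigma\Dc}(\lv)]\geq2^{-k}/24$. Every $\sigma\Dc$ has $\kappa=k$, so~\eqref{eq:kappa} follows.

\paragraph*{Delivery}
Fix $k$ with $\Pr[\kappa=k]>0$. If $\kappa\geq k$, then $\emptyset\notin\Dc^{k-1}$, so $\Dc^{k-1}$ is a group on the relays $\Bc_{k-1}$. We deliver each message with $\kappa=k$ to this group, which suffices for the users in $\Dc$. Define $\uv$ on $\Bc_{k-1}$ by
\begin{align*}
u_h=1\ \ (h\in\Yc),\qquad u_h=8\rho_k\ \ (h\in\Bc_k).
\end{align*}
On each of the two classes, $\uv$ is the average of $2^k\lv$. So $\lv\cdot\Rv=2^{-k}\uv\cdot\Rv$ for loads that are constant on the classes and zero elsewhere. Put $y:=1/s_{\Dc^{k-1}}(\uv)$. By the invariance of $\{\kappa=k\}$, Lemma~\ref{lem:two} delivers these messages with
\begin{align}
\lv\cdot\Rv\leq16e\Lsf\,2^{-k}\,\E\big[y\,1_{\{\kappa=k\}}\big].
\label{eq:cost}
\end{align}

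\paragraph*{Overshoot}
The event $\{\kappa=k\}$ may be rare, and conditioning on it could make $y$ large. We show that it does not:
\begin{align}
\E\big[y\,1_{\{\kappa=k\}}\big]\leq1800\Pr[\kappa=k].
\label{eq:overshoot}
\end{align}
The event $\{\kappa\geq k\}$ is a union of orbits under permutations of $\Bc:=\Bc_{k-1}$, and we condition on one such orbit. Equivalently, we fix $\Ec:=\Dc^{k-1}$ and let $\Yc$ be a uniform subset of $\Bc$ of the given size, with $\uv$ moving along with it. Then $P_\Ec(\rho_{k-1}\one)\leq1/2$. The entries of $\uv$ are at most $1$, and their average is $2m_{k-1}/|\Bc|=16\rho_{k-1}$.

Call $\Qc\subseteq\Bc$ {\it critical} if $\Qc\cup\Ac(\rho_k\one)$ serves $\Ec$ with probability greater than $1/2$. Supersets of critical sets are critical, and $\kappa=k$ exactly when $\Yc$ is critical.

Fix $z\geq32$ and put $\theta=4/z\leq1/8$. Given $\Yc$, form disjoint sets $\Qc_1,\Qc_2,\Qc_3$ as follows. Independently for each $h\in\Bc$, place $h$ in $\Qc_i$ with probability $\theta u_h$ for $i=1,2,3$, and in none of them otherwise. Each $\Qc_i$ has the law of $\Ac(\theta\uv)$. Put $\Qc:=\Qc_1\cap\Yc$ and $\Qc':=\Qc_2\cup\Qc_3$. Let $G$ be the event that $\Qc$ is critical and $\Qc'$ contains two disjoint members of $\Ec$. We estimate $\Pr[G]$ in two ways.

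First fix $\Yc$ with $y\geq z$. By~\eqref{eq:boost}, each $\Qc_i$ fails to serve $\Ec$ with probability at most $1/16$. The set $\Qc_1\setminus\Yc$ is independent of $\Qc$ and has density $8\theta\rho_k\leq\rho_k$. So if $\Qc$ is not critical, $\Qc_1$ fails with conditional probability at least $1/2$. Hence $\Qc$ is critical with probability at least $7/8$, and a union bound gives
\begin{align}
\Pr[G]\geq\tfrac34\Pr[y\geq z].
\label{eq:Glow}
\end{align}

Next, given $\Qc$ and $\Yc$, the set $\Qc'$ contains each $h\in\Bc\setminus\Qc$ independently, with probability at most $2\theta u_h/(1-\theta)\leq3\theta u_h\leq1/2$. Removing $\Qc$ deletes largest entries of $\uv$, so these probabilities have average at most $48\theta\rho_{k-1}$. Given $\Qc$ alone, $\Yc\setminus\Qc$ is a uniform subset of $\Bc\setminus\Qc$ of fixed size. Thus Lemma~\ref{lem:sampling}(b) applies on $\Bc\setminus\Qc$ and couples $\Qc'$ inside $\Ac(96\theta\rho_{k-1}\one)$. By the BK inequality and Lemma~\ref{lem:sampling}(a),
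\begin{align}
\Pr[G]&\leq(192\theta)^2\Pr[\Qc\text{ is critical}]\notag\\
&\leq(768/z)^2\Pr[\kappa=k],
\label{eq:Gup}
\end{align}
where the last step uses $\Qc\subseteq\Yc$. From~\eqref{eq:Glow} and~\eqref{eq:Gup}, for all $z>0$,
\begin{align*}
\Pr[y\geq z,\ \kappa=k]\leq\min\{1,(900/z)^2\}\Pr[\kappa=k].
\end{align*}
Integrating over $z$ gives~\eqref{eq:overshoot}.

\paragraph*{Performance}
Sum~\eqref{eq:cost} over $k$, and apply~\eqref{eq:overshoot} and~\eqref{eq:kappa}. The total weighted load is at most $16e\cdot1800\cdot24\,\Lsf\,\Gamma(\lv)$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\subsection{End-User Caches with Unequal Relay Capacities}
Now let the users be the $\Ksf=\binom\Hsf\rsf$ sets of exactly $\rsf$ relays. The server has $\Nsf$ independent files of $\Bsf$ bits. Each user caches $\Msf\Bsf$ bits, an arbitrary function of the library, and then requests one file. Let $\Rc^\star_{\rm cache}$ be the closure of the set of load vectors for which some placement allows every demand to be met. Put $\mu=\Msf/\Nsf$, and let $\Cc$ be the set of $\Rv\geq0$ such that, for all $\Ac\subseteq[\Hsf]$,
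\begin{align}
\sum_{h\in\Ac}\Rsf_h\geq(1-\mu)\min\Big\{\binom{|\Ac|}{\rsf},\frac1\mu,\Nsf\Big\}.
\label{eq:cut}
\end{align}
In this setting explicit covers are available, and the logarithm disappears.

\begin{thm}
\label{thm:cache}
For all $\Hsf$, $\rsf$, $\Nsf$ and $\Msf\in[0,\Nsf]$,
\begin{align}
24\,\Cc\ \subseteq\ \Rc^\star_{\rm cache}\ \subseteq\ \tfrac1{19}\,\Cc .
\end{align}
The inner bound uses one uncoded placement that depends only on $\Ksf$, $\Nsf$ and $\Msf$.
\end{thm}
\begin{IEEEproof}
The relays in $\Ac$ jointly form a shared link to $k=\binom{|\Ac|}\rsf$ users. By~\cite[Theorem~2]{dec}, the load of such a link is at least
\begin{align*}
\tfrac1{12}(1-\mu)\min\{(1-(1-\mu)^k)/\mu,\ \Nsf\}
\end{align*}
under any placement. Since $1-(1-\mu)^k\geq(1-1/e)\min\{\mu k,1\}$ and $12/(1-1/e)<19$, the outer bound follows. The case $\mu=0$ is read as a limit.

\paragraph*{Placement}
Put $t=\min\{\Ksf,1/\mu,\Nsf\}$ and $w=(1-\mu)t$. If $\Msf\geq1$, follow~\cite{dec}: for each collection $\Wc$ of users, a fraction $\mu^{|\Wc|}(1-\mu)^{\Ksf-|\Wc|}$ of each file is cached by exactly the users in $\Wc$. The message of a group is the XOR, over its members, of the requested subfile cached by exactly the other members. If $\Msf<1$, all users cache the same fraction $\mu$ of each file, and the messages are the remainders of the distinct requested files.

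In both cases each user needs messages of total size $1-\mu$, and all messages together have size at most $w$. Fix a demand, a vector $\Rv\in\Cc$ and $\lv>0$, and label the relays so that $\lambda_1\geq\cdots\geq\lambda_\Hsf$. By~\eqref{eq:separation}, it suffices to deliver these messages with weighted load at most $24\,\lv\cdot\Rv$.

\paragraph*{Delivery}
Let $n^\star\leq\Hsf$ be the least integer with $\binom{n^\star}\rsf\geq t$. Choose $n\in\{0,\ldots,n^\star-1\}$ and put $x=n^\star-1-n$. A user is served according to the number $j$ of its relays outside $[n]$.
\begin{enumerate}
\item If $j=0$, its messages are routed through its relay of largest index. Relay $h\leq n$ carries at most $(1-\mu)\binom{h-1}{\rsf-1}$.
\item If $j>x$, it decodes all messages from an $(\Hsf,x+1)$ MDS code. Each relay $h>n$ carries at most $w/(x+1)$.
\item If $1\leq j\leq x$, its $j$ relays outside $[n]$ decode its messages by Lemma~\ref{lem:code}.
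\end{enumerate}
In the third case, a given $j$-set must decode at most
\begin{align*}
(1-\mu)\binom n{\rsf-j}\leq(1-\mu)\frac{\binom{n+x}\rsf}{\binom xj}\leq w\,j!\Big(\frac ex\Big)^j,
\end{align*}
by Vandermonde's identity, $\binom{n+x}\rsf<t$ and~\eqref{eq:binom}. So we may take $\epsilon_h=e/x\leq2e/(x+1)$ for $h>n$, and $\epsilon_h=0$ otherwise. In total, each relay $h>n$ carries at most $(1+8e)w/(n^\star-n)$.

\paragraph*{Performance}
For $i\leq n$, \eqref{eq:cut} gives $\sum_{h\leq i}\Rsf_h\geq(1-\mu)\sum_{h\leq i}\binom{h-1}{\rsf-1}$. By summation by parts, the routed part has weighted load at most $\lv\cdot\Rv$.

For the other parts we choose $n$ as in the single-level problem of~\cite{yz}. Put $\Lambda_i=\sum_{h>i}\lambda_h$. Sort the entries of $\Rv$ in increasing order. Let $\delta_0$ be the smallest entry and $\delta_1,\delta_2,\ldots$ the successive differences. Applying~\eqref{eq:cut} to the $n^\star$ smallest entries gives $\sum_{i<n^\star}\delta_i(n^\star-i)\geq w$. By the rearrangement inequality,
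\begin{align*}
\lv\cdot\Rv\geq\sum_{0\leq i<n^\star}\delta_i\Lambda_i\geq w\min_{0\leq i<n^\star}\frac{\Lambda_i}{n^\star-i}.
\end{align*}
Taking $n$ to be a minimizer, the total weighted load is at most $(2+8e)\,\lv\cdot\Rv\leq24\,\lv\cdot\Rv$.
\end{IEEEproof}

\subsection{Comparison between Theorem~\ref{thm:cache} and~\cite[Theorem~1]{source}}
Fix $\rsf\geq2$, and let $\Hsf\to\infty$ with the cache fraction tending to $\mu\in(0,1)$. By~\cite[Corollary~1]{source}, the corner points of~\cite{source} in this regime eventually coincide with those of~\cite{zy}. Their max-link load tends to $(1-\mu)/(\rsf\mu)$.

On the other hand, $\min\{\binom n\rsf,1/\mu\}\leq n\,\mu^{-(1-1/\rsf)}$ for all $n$. So Theorem~\ref{thm:cache} achieves the max-link load $24(1-\mu)\mu^{-(1-1/\rsf)}$. The ratio of the two loads is $\mu^{-1/\rsf}/(24\rsf)$, which is unbounded as $\mu\to0$. Hence the scheme of~\cite{source} is not within a constant factor of any outer bound.

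\subsection{Examples}
\label{sub:examples}
\paragraph*{Separate coding can lose a power of $\Hsf$}
Let $\rsf\geq2$ divide $\Hsf$. Give equal messages, of total size $1$, to the groups that partition $[\Hsf]$ into $\rsf$-sets. No two users of a group share a relay. Any scheme that codes the messages separately therefore has max-link load at least $1/\rsf$. Here $P_\Dc(s\one)=1-(1-s^\rsf)^{\Hsf/\rsf}$, so $s_\Dc(\one)=\Theta(\Hsf^{-1/\rsf})$. For fixed $\rsf$, \eqref{eq:maxload} gives $\Rsf^\star=\Theta(\Hsf^{-(1-1/\rsf)})$. In this case the lower bound is that of~\cite{kt}, and for $\rsf=2$ the order agrees with~\cite{gholami}.

\paragraph*{The cut-set bound cannot replace $\Oc$}
Let $\rsf=2$, and let $I$ be the largest integer with $2\cdot4^I\leq\Hsf$. For each $i=0,\ldots,I$, spread a total size $2^{-i}$ evenly over the groups made of $4^i$ disjoint pairs. Any $n$ relays must decode a total size of at most
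\begin{align*}
\sum_i2^{-i}\min\{1,4^i(n/\Hsf)^2\}\leq4n/\Hsf .
\end{align*}
So the equal load $4/\Hsf$ meets every cut-set constraint. But the $i$-th threshold is at most $2^{-i}$, and~\eqref{eq:maxload} gives $\Rsf^\star\geq(I+1)/(2\Hsf)$. The cut-set bound is thus off by a factor $\Omega(\log\Hsf)$, while Theorem~\ref{thm:main} is tight within a constant.

\section{Conclusions}
\label{sec:conclusion}
For relay-symmetric message sets, the thresholds of the groups determine the load region of a combination network within a factor $O(\log2\rsf)$. With end-user caches, a network-independent uncoded placement attains the whole region within an absolute constant.

The logarithm enters only through the Park--Pham theorem, and we do not know whether it is necessary in Theorem~\ref{thm:main}. The inner bound of that theorem is not claimed without symmetry. The constants have not been optimized, and the number of packets in Lemma~\ref{lem:code} can be exponential in the number of users. Relay-to-user links narrower than the link feeding the relay are not covered.

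\end{document}
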